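\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rs}{rs}

\title{Tied Weights Grow Faster:\\ The Spectral Radius of Real Isotropic Initializations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear recurrent networks inherit their initialization from feedforward networks, where every layer draws a new matrix. A recurrent network reuses one matrix, and for wide Gaussian weights this causes an instability that feedforward theory misses. We show that the cause is weight tying itself. For every orthogonally invariant real random matrix $W$, at every width, we find an exact formula for the law of the spectral radius $\rho(W)$ in terms of a matrix one dimension smaller. It implies that $\rho(W)$ stochastically dominates the one-step gain $\|Wv\|$. Hence the mean growth rate of the tied network is at least the Lyapunov exponent of the untied one, with equality only for multiples of orthogonal matrices. This is the Dedieu--Shub inequality for the top exponent, proved for complex matrices in 2003 and conjectured for real ones. We also prove the real inequality for the sum of the top two exponents and for the sum of all positive exponents, and we compute the mean distribution of all eigenvalue moduli.
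\end{abstract}

\section{Introduction}

Linear recurrences are a basic component of modern sequence models \cite{orvieto}. Their weights are often initialized by rules designed for feedforward networks, such as Glorot initialization \cite{glorot}. These rules keep a product of \emph{independent} matrices from growing or shrinking. A recurrent network multiplies by the \emph{same} matrix at every step.

Bar et al.\ \cite{bar} showed that the difference matters. A Glorot matrix of width $n$ typically has spectral radius slightly above one, so hidden states explode on long sequences. Their argument rests on asymptotics and eigenvalue densities specific to Gaussian matrices, and their finite-width bound needs complex entries. Is the instability a defect of the Gaussian law, which a better choice of singular values would remove? Or does tying the weights always increase the growth rate?

The same question is an old one in dynamical systems. Let $W$ have eigenvalues $|\lambda_1|\ge\dots\ge|\lambda_n|$, and let $r_1\ge\dots\ge r_n$ be the Lyapunov exponents of a product of independent copies of $W$. Dedieu and Shub \cite{ds} proved that
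\begin{equation}\label{eq:ds}
\E\sum_{i=1}^k\log|\lambda_i|\ \ge\ \sum_{i=1}^k r_i
\end{equation}
for unitarily invariant complex matrices. The inequality is conjectured to hold for orthogonally invariant real matrices as well \cite{acss}. To our knowledge it was open for every $n\ge3$, even for $k=1$, the case that governs stability.

We prove the following.
\begin{itemize}[leftmargin=*]
\item \textbf{Exact law of the spectral radius:} For every orthogonally invariant $W$,
\[
\rho(W)\overset{d}{=}\max\Bigl\{R_1,\ \sqrt{R_1|\lambda_1'|},\ |\lambda_2'|\Bigr\}.
\]
Here $R_1$ is the length of the first column, and $\lambda_1',\lambda_2'$ are the leading eigenvalues of the matrix left after one randomized Gram--Schmidt step (Section~\ref{sec:law}).

\item \textbf{Tied weights grow faster:} Inequality \eqref{eq:ds} holds over the reals for $k=1$ and every $n$, strictly unless $W$ is a multiple of an orthogonal matrix. It also holds for $k=2,n-2,n-1$, and for the sum of all positive exponents (Section~\ref{sec:compare}).

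\item \textbf{Explosion on long sequences:} The finite-width variance bound of \cite{bar} has a counterpart for real Glorot matrices. Moreover, for bounded singular values of non-vanishing spread, tying raises the growth rate by at least a constant times $n^{-1/2}$ (Section~\ref{sec:explosion}).
\end{itemize}
All of these follow from one identity, which expresses the real eigenvalues of $W$ and the moduli of its nonreal eigenvalues through those of a smaller matrix.

\section{Related Work}

\paragraph{Initialization of deep and recurrent networks.}
For independent layers, finite-width effects appear at depth of order $n$ \cite{haninnica}, and orthogonal weights avoid them in linear networks \cite{saxe}. For tied Gaussian weights, Bar et al.\ \cite{bar} identified the shorter scale $\sqrt n$. Seleznova \cite{sel} then computed the mean signal energy exactly, and Seleznova and D\"ornemann \cite{seldor} analyzed its higher moments. These two papers treat complex Gaussian matrices.

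\paragraph{Mean and random Lyapunov exponents.}
The comparison \eqref{eq:ds} grew out of the search for positive exponents in families of dynamical systems \cite{bpsw,ds}. The complex proof integrates over invariant flags, which a real matrix need not have. For real $2\times2$ matrices the question is answered in \cite{ab,ds}. In higher dimension, Rivin \cite{rivin} obtained a lower bound with a dimension-dependent constant. The closest result we know is due to Armentano, Chinta, Sahi and Shub \cite{acss}, who proved
\[
\E\Bigl(\sum_{i\le k}\log|\lambda_i|\Bigr)_+\ge\binom nk^{-1}\Bigl(\sum_{i\le k}r_i\Bigr)_+ .
\]
This bound is empty for $k=1$ at a critical initialization, where $r_1=0$.

\paragraph{Eigenvalues of invariant ensembles.}
Kostlan \cite{kostlan} showed that the eigenvalue moduli of a complex Gaussian matrix are distributed like its Gram--Schmidt diagonal. Theorem~\ref{thm:identity} is a real counterpart that needs no Gaussian assumption. Real Gaussian spectra were analyzed in \cite{eks,edelman}, and the limit law of the Gaussian spectral radius was found in \cite{rider,ridersinclair}. For general invariant ensembles, the single ring theorem \cite{gkz} describes the bulk as $n\to\infty$, and Kieburg and K\"osters \cite{kk} give exact formulas in the complex case.

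\section{Problem Setup}

\subsection{Tied and Untied Recurrences}
Let $W$ be a random real $n\times n$ matrix, invertible almost surely, with $n\ge2$. Let $W_1,W_2,\dots$ be independent copies. Starting from $h_0=0$, we compare
\[
h_t=Wh_{t-1}+x_t\quad\text{(tied)},\qquad h_t=W_th_{t-1}+x_t\quad\text{(untied)}.
\]
The growth rates of the tied recurrence are $\ell_i=\log|\lambda_i|$, so $\ell_1=\log\rho(W)$. Those of the untied recurrence are the Lyapunov exponents $r_i$. Whenever we take the mean of a growth rate, we assume $\E\log^+\|W^{\pm1}\|<\infty$. We write $X\preceq Y$ if $\Prob(X>s)\le\Prob(Y>s)$ for all $s$.

\subsection{Isotropic Initialization}
We call $W$ \emph{isotropic} if $UWV\overset d=W$ for all fixed $U,V\in O(n)$. Equivalently, $W\overset d=U\diag(s_1,\dots,s_n)V$, where $U,V$ are Haar distributed on $O(n)$, the singular values $s_1\ge\dots\ge s_n>0$ have any law, and the three factors are independent. Examples include real Glorot initialization, with i.i.d.\ $\mathcal N(0,1/n)$ entries, orthogonal initialization, and products of independent isotropic layers.

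Write $W=QT$ with $Q$ orthogonal and $T$ upper triangular with positive diagonal $R_1,\dots,R_n$. Then $R_1\overset d=\|Wv\|$ for every fixed unit vector $v$. It is classical \cite{newman} that
\begin{equation}\label{eq:newman}
r_j=\E\log R_j .
\end{equation}

\begin{remark}
One-sided invariance is enough for \eqref{eq:ds}. If $UW\overset d=W$ for all $U\in O(n)$, conjugating by an independent Haar matrix makes $W$ isotropic and changes neither its eigenvalues nor its Lyapunov exponents.
\end{remark}

\subsection{Deflation}
Let $T_1$ and $T_2$ be the diagonal blocks of $T$ of sizes $k$ and $n-k$. The \emph{$k$-deflation} of $W$ is the pair
\[
(B,C)=(O_1T_1,\ O_2T_2),
\]
where $O_1\in O(k)$ and $O_2\in O(n-k)$ are Haar distributed and independent of each other and of $W$.

Each of $B$ and $C$ is isotropic conditionally on the other. Left invariance is built in. Right invariance holds because, for fixed orthogonal $V_1,V_2$, the matrix $W\diag(V_1,V_2)$ has the law of $W$ and its deflation has the law of $(BV_1,CV_2)$.

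We write $(\mu,W')$ for the $1$-deflation. Thus $\mu=\pm R_1$ with an independent fair sign, and $W'$ has Gram--Schmidt diagonal $R_2,\dots,R_n$. Deflating $W'$ gives $(\nu,W'')$ with $\nu=\pm R_2$. Taking the $2$-deflation $(B,W'')$ and then deflating $B$ gives a triple $(\mu,\nu,W'')$ with the same law. Primes mark the eigenvalues and growth rates of $W'$ and $W''$.

\section{Exact Law of the Spectral Radius}\label{sec:law}

\begin{theorem}[Spectral radius]\label{thm:radius}
For every isotropic $W$, with the convention $\lambda_2'=0$ when $n=2$,
\begin{equation}\label{eq:radius}
\rho(W)\overset{d}{=}\max\Bigl\{R_1,\ \sqrt{R_1|\lambda_1'|},\ |\lambda_2'|\Bigr\}.
\end{equation}
\end{theorem}

\begin{corollary}[Stochastic bounds]\label{cor:sandwich}
For every isotropic $W$,
\[
\max\bigl\{R_1,\sqrt{R_1R_2}\bigr\}\ \preceq\ \rho(W)\ \preceq\ \max_jR_j .
\]
In particular, $\Prob(\rho(W)>s)\ge\Prob(\|Wv\|>s)$ for all $s$ and all unit vectors $v$.
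\end{corollary}

So a tied network is at least as likely to explode as a single layer is to expand a given vector. For real Glorot initialization the variables $nR_j^2\sim\chi^2_{n-j+1}$ are independent. The upper bound then gives a guarantee for rescaling at every finite width:
\[
\Prob\bigl(\rho(W/s)\le1\bigr)\ge\prod_{d=1}^n\Prob(\chi_d^2\le ns^2).
\]

\paragraph{The underlying identity.}
The \emph{radial spectrum} $\rs(M)$ of a real matrix records its real eigenvalues and the moduli of its nonreal conjugate pairs. We write $[r]$ for a pair of modulus $r$. For a real eigenvalue $\lambda$ of $W'$, let $\epsilon(\lambda)=(-1)^j$, where $j$ counts the real eigenvalues of $W'$ with the same sign as $\lambda$ and larger modulus. Define
\[
\Lambda=\rs(W')\cup\{\mu\},\qquad
\Lambda_\lambda=\bigl(\rs(W')\setminus\{\lambda\}\bigr)\cup\bigl[\sqrt{|\mu\lambda|}\,\bigr].
\]
Passing from $\Lambda$ to $\Lambda_\lambda$ \emph{merges} $\mu$ and $\lambda$ into a conjugate pair.

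\begin{theorem}[Deflation identity]\label{thm:identity}
Let $W$ be isotropic with a Lebesgue density. For every bounded measurable function $F$ of the radial spectrum,
\begin{equation}\label{eq:identity}
\E F(\rs(W))=\E\Bigl[F(\Lambda)+2\sum_{\lambda:\ \lambda/\mu>1}\epsilon(\lambda)\bigl(F(\Lambda_\lambda)-F(\Lambda)\bigr)\Bigr],
\end{equation}
where the sum runs over real eigenvalues of $W'$. If $F$ ignores the signs of the real eigenvalues, then
\begin{equation}\label{eq:averaged}
\E F(\rs(W))=\E\Bigl[F(\Lambda)+\sum_{\lambda:\ |\lambda|>R_1}\epsilon(\lambda)\bigl(F(\Lambda_\lambda)-F(\Lambda)\bigr)\Bigr].
\end{equation}
\end{theorem}

The sums have alternating signs. However, the spectral radius changes only when $\mu$ merges with the largest eigenvalue of $W'$, and that term has sign $+1$. This is why \eqref{eq:radius} is an identity between probability laws.

\section{Tied versus Untied Growth Rates}\label{sec:compare}

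\begin{theorem}[Real Dedieu--Shub inequality]\label{thm:ds}
Let $W$ be isotropic.
\begin{enumerate}[label=(\roman*)]
\item The top growth rates satisfy
\begin{equation}\label{eq:gap}
\E\log\rho(W)\ \ge\ r_1+\tfrac12\,\E\log^+(R_2/R_1).
\end{equation}
Moreover, $\E\log\rho(W)=r_1$ if and only if $W$ is almost surely a scalar multiple of an orthogonal matrix.
\item Inequality \eqref{eq:ds} holds whenever $\min(k,n-k)\le2$. In particular, it holds for all $k$ when $n\le5$.
\item For the top rate, averaging over rotations suffices. For every invertible real $A$, with normalized invariant measures,
\[
\int_{SO(n)}\log\rho(OA)\,dO\ \ge\ \int_{S^{n-1}}\log\|Av\|\,dv .
\]
\end{enumerate}
\end{theorem}

Part (i) answers the question of the introduction. If an isotropic initialization is tuned so that $r_1=0$, its tied version has positive mean growth rate unless all its singular values coincide.

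We next turn to all the growth rates at once.

\begin{theorem}[Mean law of the moduli]\label{thm:mean}
Let $W$ be isotropic, and let $f$ be continuous on $(0,\infty)$ with $\E\max_{[s_n,s_1]}|f|<\infty$. Then
\begin{equation}\label{eq:mean}
\E\sum_{i=1}^nf(|\lambda_i|)=\E\sum_{j=1}^nf(R_j)+\E\sum_{j:\,R_j<R_{j+1}}\Bigl[2f\bigl(\sqrt{R_jR_{j+1}}\bigr)-f(R_j)-f(R_{j+1})\Bigr].
\end{equation}
If $W$ has a density, its expected number of nonreal conjugate pairs is $\sum_{j<n}\Prob(R_j<R_{j+1})$.
\end{theorem}

\begin{corollary}[All exploding directions]\label{cor:entropy}
For every isotropic $W$,
\[
\E\sum_{i=1}^n\log^+|\lambda_i|\ \ge\ \E\max_{0\le k\le n}\sum_{j=1}^k\log R_j\ \ge\ \sum_{i=1}^n(r_i)_+ .
\]
Moreover, $\E\sum_i\varphi(\ell_i)\ge\sum_i\varphi(r_i)$ for every convex $\varphi:\R\to\R$.
\end{corollary}

\begin{remark}[A check]
For independent chi-square variables, $\Prob(\chi_2^2<\chi_1^2)=1-2^{-1/2}$ and $\Prob(\chi_3^2<\chi_2^2)=2^{-3/2}$. By Theorem~\ref{thm:mean}, a real Gaussian matrix of size $2$ or $3$ therefore has only real eigenvalues with probability $2^{-1/2}$ or $2^{-3/2}$. This agrees with Edelman's formula $2^{-n(n-1)/4}$ \cite{edelman}.
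\end{remark}

\section{Explosion on Long Sequences}\label{sec:explosion}

\subsection{Real Glorot Initialization at Finite Width}
For i.i.d.\ inputs distributed as $x\sim\mathcal N(0,I_n)$ and independent of $W$, the tied recurrence has $\E\|h_t\|^2=\sum_{k<t}\E\|W^kx\|^2$. Bar et al.\ bound the summands for complex weights and support the real case by simulation. Theorem~\ref{thm:mean} gives a bound for real weights.

\begin{theorem}[Real variance bound]\label{thm:glorot}
For real Glorot initialization and all $k\ge1$,
\[
\E\|W^kx\|^2\ \ge\ \E\sum_i|\lambda_i|^{2k}\ \ge\ \frac{n-1}{k+1}\prod_{j=0}^{k-1}\Bigl(1+\frac jn\Bigr)+\frac12\prod_{j=0}^{k-1}\Bigl(1+\frac{2j}n\Bigr).
\]
\end{theorem}

For $k=o(n^{2/3})$ the first term is asymptotic to $\frac n{k+1}e^{k^2/2n}$, like the complex bound. The second is asymptotic to $\frac12e^{k^2/n}$ and takes over near $k=\sqrt{n\log n}$. This is consistent with the heavier tail of the real spectral radius observed in \cite{bar}.

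\subsection{General Singular Values at Large Width}

\begin{theorem}[Square-root scale]\label{thm:sqrt}
For each $n$, let $W$ be isotropic with deterministic singular values in $(0,K]$, where $K$ is fixed. Suppose that $\frac1n\sum_is_i^2=1$ and $\frac1n\sum_i(s_i^2-1)^2\to\sigma^2>0$. Then $r_1=O(1/n)$, whereas
\[
\liminf_{n\to\infty}\sqrt n\ \E\log\rho(W)\ge\frac{\sigma}{\sqrt{8\pi}},\qquad
\liminf_{n\to\infty}\Prob(\rho(W)>1)\ge\frac58 .
\]
For every $t$ and every unit vector $v$, we also have $\E\log\|W^tv\|\ge t\,\E\log\rho(W)-\frac12\log n-1$.
\end{theorem}

The mean log-gain of the untied network is $tr_1$, which stays bounded up to length of order $n$. That of the tied network already diverges at a length of order $\sqrt n\log n$.

\section{Conclusion}
The instability that Bar et al.\ found for Glorot initialization does not depend on Gaussian entries, complex weights or large width. Tying strictly increases the mean top growth rate of every real isotropic initialization other than a scaled orthogonal one.

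\paragraph{Limitations and Future Work.}
We have not proved \eqref{eq:ds} for $3\le k\le n-3$. In that range several alternating terms of \eqref{eq:averaged} contribute, and we have only the weaker comparison of Corollary~\ref{cor:entropy}. Our proofs use isotropy throughout, so they do not cover uniform or sparse entries. The rate in Theorem~\ref{thm:sqrt} is a lower bound, and for Gaussian matrices the true rate is larger by a factor of order $\sqrt{\log n}$ \cite{ridersinclair}. Finally, all results concern linear recurrences at initialization.

\appendix
\section{Proofs}

Call an isotropic $W$ \emph{regular} if it has a density and $\|W\|,\|W^{-1}\|$ are bounded. Almost surely, the eigenvalues of such a matrix are distinct, and two of them have equal modulus only if they are conjugate.

It suffices to prove Theorems~\ref{thm:radius}, \ref{thm:identity} and~\ref{thm:mean}, and the inequalities of Theorem~\ref{thm:ds}, for regular $W$. Indeed, these assertions are linear in the law of $W$, and conditioning on the singular values preserves isotropy. If $W$ has a density, we partition according to the size of $\max(\|W\|,\|W^{-1}\|)$. For the assertions that assume no density, we fix the singular values and replace $W$ by $W+\eta Z$, with $Z$ independent and uniform in the Frobenius unit ball. This matrix is regular for small $\eta$. The factor $T$, the ordered eigenvalue moduli, $\sgn\det W$ and the integrand on the right of \eqref{eq:mean} are continuous on invertible matrices. Bounded convergence lets $\eta\to0$.

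\subsection{Counting Invariant Subspaces}

The first lemma is the standard Jacobian of the block Schur decomposition. Versions of it appear in \cite{eks,edelman,ds,acss}.

\begin{lemma}\label{lem:schur}
Let $W$ be isotropic with a density, and let $(B,C)$ be its $k$-deflation. Then $(B,C)$ has a density. If $G\ge0$ depends only on the spectra of its two arguments, then
\begin{equation}\label{eq:schur}
\E\sum_{V}G(W|_V,\,W/V)=\E\Bigl[G(B,C)\prod_{\beta,\gamma}\Bigl|1-\frac\gamma\beta\Bigr|\Bigr].
\end{equation}
Here $V$ runs over the real $k$-dimensional invariant subspaces of $W$, the map $W/V$ is the one induced on $\R^n/V$, and $\beta,\gamma$ run over the eigenvalues of $B,C$. The formula also holds for signed $G$ if its right side converges absolutely.
\end{lemma}

\begin{proof}
The case $k=n$ is trivial. Otherwise, choose a density $g$ of $W$ that is invariant under left and right orthogonal multiplication. For each $V$ in the Grassmannian, choose an orthogonal $Q_V$ whose first $k$ columns span $V$, smoothly outside a null set. For $S=\left(\begin{smallmatrix}B&X\\0&C\end{smallmatrix}\right)$ consider
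\[
\Phi(V,S)=Q_VS,\qquad\Psi(V,S)=Q_VSQ_V^\top .
\]
Let $\Omega=Q_V^\top dQ_V$. Its lower left block $Z$ gives orthonormal coordinates on the tangent space of the Grassmannian. We have
\[
Q_V^\top d\Phi=dS+\Omega S,\qquad Q_V^\top(d\Psi)Q_V=dS+\Omega S-S\Omega .
\]
The lower left blocks are $ZB$ and $ZB-CZ$, and $dS$ fills the other three blocks. Thus $\Phi$ has Jacobian $|\det B|^{n-k}$ and $\Psi$ has Jacobian $\prod_{\beta,\gamma}|\beta-\gamma|$.

Every invertible matrix has exactly one preimage under $\Phi$. So the component $S$ of $\Phi^{-1}(W)$ has density $c\,g(S)|\det B|^{n-k}$, where $c$ is the volume of the Grassmannian. Its diagonal blocks differ from $T_1,T_2$ by left orthogonal factors, and their law is invariant under such factors. Hence they have the law of the $k$-deflation.

The preimages of $W$ under $\Psi$ correspond to its invariant subspaces. By the area formula, both sides of \eqref{eq:schur} therefore equal $c\int g(S)\,G(B,C)\prod|\beta-\gamma|\,dS$.
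\end{proof}

The norms of $B^{\pm1}$ and $C^{\pm1}$ are at most those of $W^{\pm1}$. So if $W$ is regular, each block is regular conditionally on the other.

\subsection{A Two-Dimensional Identity}

The next lemma trades an average over the argument of a nonreal eigenvalue for an average over real numbers. It is in the spirit of the classical evaluation of elliptic orbital integrals on $SL_2(\R)$ in Selberg's trace formula.

\begin{lemma}\label{lem:two}
Let $B$ be an isotropic $2\times2$ matrix with fixed singular values $s_1>s_2>0$, and let $(\mu,\nu)$ be its deflation. Let $\mathcal E$ be the event that $B$ has nonreal eigenvalues $z,\bar z$. If $p(z)$ is a real polynomial in $1/z$, then
\begin{equation}\label{eq:two}
\E\Bigl[\one_{\mathcal E}\,\frac{zp(\bar z)-\bar zp(z)}{z-\bar z}\Bigr]=2\,\E\bigl[\one\{\nu/\mu>1\}\,p(\nu)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
By linearity and scaling, assume $p(z)=z^{-j}$ and $s_1s_2=1$. On $\mathcal E$ write $z=e^{i\theta}$ with $0<\theta<\pi$. The quotient on the left equals $\sin((j+1)\theta)/\sin\theta$. For odd $j$ both sides vanish, by the symmetries $B\mapsto-B$ and $(\mu,\nu)\mapsto(-\mu,-\nu)$. Let $j=2m$, and put $c=(s_1+s_2)/2>1$.

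If $\det B=-1$, the eigenvalues are real. With probability $\frac12$ we have $\det B=1$, and then $\frac12\operatorname{tr}B$ is distributed as $c\cos\phi$ with $\phi$ uniform. Its density is $1/(\pi\sqrt{c^2-x^2})$. Substituting $x=\cos\theta$, the left side of \eqref{eq:two} becomes
\[
I_1=\frac1{2\pi}\int_0^\pi\frac{\sin((2m+1)\theta)}{\sqrt{c^2-\cos^2\theta}}\,d\theta .
\]

On the right, $\mu$ and $\nu$ have the same sign with probability $\frac12$, and $|\mu\nu|=1$. The variable $u=\mu^2$ is distributed as $s_1^2\cos^2\phi+s_2^2\sin^2\phi$. So the right side is
\[
I_2=\E[u^m\one\{u<1\}]=\frac1\pi\int_{s_2^2}^1\frac{u^m\,du}{\sqrt{\Delta(u)}},\qquad\Delta(u)=(s_1^2-u)(u-s_2^2).
\]

The unit disk slit along $[s_2^2,1)$ is simply connected and contains no zero of $\Delta$. Take the branch of $\sqrt\Delta$ that is positive on the upper edge of the slit. It is negative on the lower edge. Since $\Delta(u)=u(4c^2-2-u-u^{-1})$, it equals $2e^{i\theta}\sqrt{c^2-\cos^2\theta}$ at $u=e^{2i\theta}$ for $0<\theta<\pi$. The singularity at $s_2^2$ is integrable, so Cauchy's theorem for $u^m/\sqrt{\Delta(u)}$ gives
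\[
i\int_0^\pi\frac{e^{i(2m+1)\theta}}{\sqrt{c^2-\cos^2\theta}}\,d\theta+2\pi I_2=0 .
\]
Taking real parts yields $I_1=I_2$.
\end{proof}

\subsection{Deflation Identity (Theorem~\ref{thm:identity})}

\begin{proof}
Give the eigenvalue $\lambda_i$ of $W$ the weight
\[
w_i=\prod_{j\ne i}\Bigl(1-\frac{\lambda_j}{\lambda_i}\Bigr)^{-1}.
\]
Comparing leading coefficients in the Lagrange interpolation of $z^{n-1}$ shows that $\sum_iw_i=1$. (This is the holomorphic Lefschetz formula on projective space.) Hence $\E F=\E\sum_iw_iF$. We treat real and nonreal eigenvalues separately.

\emph{Real eigenvalues.} These correspond to invariant lines. Apply Lemma~\ref{lem:schur} with $k=1$ and $G=F/\det(I-C/B)$. The integrand on the right of \eqref{eq:schur} is bounded, and
\begin{equation}\label{eq:realpart}
\E\sum_{\lambda_i\in\R}w_iF=\E\bigl[\sgn\det(I-W'/\mu)\,F(\Lambda)\bigr].
\end{equation}
If $W'$ has $m$ real eigenvalues with $\lambda/\mu>1$, this sign is
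\begin{equation}\label{eq:sign}
(-1)^m=1-2\sum_{\lambda/\mu>1}\epsilon(\lambda).
\end{equation}

\emph{Conjugate pairs.} A pair $z,\bar z$ corresponds to an invariant plane $V$ on which $W$ has nonreal spectrum. With $p(\zeta)=\det(I-\zeta^{-1}(W/V))$, its total weight is
\[
\frac{z}{(z-\bar z)p(z)}-\frac{\bar z}{(z-\bar z)p(\bar z)} .
\]
For $k=2$ the factor in \eqref{eq:schur} is $p(z)p(\bar z)$. So the pairs contribute
\[
\E\Bigl[\one_{\mathcal E}\,\frac{zp(\bar z)-\bar zp(z)}{z-\bar z}\,F\Bigl(\rs(W'')\cup\bigl[\sqrt{|\det B|}\,\bigr]\Bigr)\Bigr],
\]
where $(B,W'')$ is the $2$-deflation, $z,\bar z$ are the eigenvalues of $B$, and now $p(\zeta)=\det(I-W''/\zeta)$. The quotient is a polynomial in $1/z$ and $1/\bar z$, so the integrand is bounded.

Condition on $W''$ and on the singular values of $B$, which are distinct almost surely. Then $p$ and the value of $F$ are fixed, and $B$ is isotropic. By Lemma~\ref{lem:two} the contribution equals
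\[
2\,\E\Bigl[\one\{\nu/\mu>1\}\det(I-W''/\nu)\,F\bigl(\rs(W'')\cup[\sqrt{\mu\nu}\,]\bigr)\Bigr].
\]
Now condition on $\mu$, so that $(\nu,W'')$ is the deflation of the regular matrix $W'$. Write the determinant as its sign times its modulus, and read Lemma~\ref{lem:schur} for $W'$ from right to left. At a real eigenvalue $\lambda$ of $W'$ the sign is $\sgn\prod_{\lambda_j'\ne\lambda}(1-\lambda_j'/\lambda)=\epsilon(\lambda)$. Therefore
\begin{equation}\label{eq:pairpart}
\E\sum_{\lambda_i\notin\R}w_iF=2\,\E\sum_{\lambda/\mu>1}\epsilon(\lambda)F(\Lambda_\lambda).
\end{equation}

Combining \eqref{eq:realpart}, \eqref{eq:sign} and \eqref{eq:pairpart} proves \eqref{eq:identity}. Averaging over the sign of $\mu$ gives \eqref{eq:averaged}.
\end{proof}

\subsection{Spectral Radius (Theorem~\ref{thm:radius} and Corollary~\ref{cor:sandwich})}

\begin{proof}
Apply \eqref{eq:averaged} to $F=g(\rho)$ with $g$ bounded and measurable. Merging $\mu$ with an eigenvalue other than $\lambda_1'$ does not change the largest modulus, so those terms vanish. There are three cases.
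\begin{itemize}[leftmargin=*]
\item If $|\lambda_1'|\le R_1$, the sum is empty and the integrand is $g(R_1)$.
\item If $|\lambda_1'|>R_1$ and $\lambda_1'$ is nonreal, the integrand is $g(|\lambda_1'|)=g(|\lambda_2'|)$.
\item If $|\lambda_1'|>R_1$ and $\lambda_1'$ is real, then $\epsilon(\lambda_1')=1$. The integrand is $F(\Lambda_{\lambda_1'})=g(\max\{\sqrt{R_1|\lambda_1'|},|\lambda_2'|\})$.
\end{itemize}
In each case the argument of $g$ equals the right side of \eqref{eq:radius}. This proves the theorem.

In particular $\rho(W)\succeq R_1$, which also holds trivially in dimension one. Applied to $W'$ given $R_1$, this says $|\lambda_1'|\succeq R_2$ conditionally. The lower bound in the corollary follows from \eqref{eq:radius}. The right side of \eqref{eq:radius} is at most $\max\{R_1,\rho(W')\}$, so the upper bound follows by induction on $n$, again conditioning on $R_1$.
\end{proof}

\subsection{Real Dedieu--Shub Inequality (Theorem~\ref{thm:ds})}

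Write $y_j=\log R_j$.

\begin{proof}[Proof of (i)]
Corollary~\ref{cor:sandwich} gives $\E\ell_1\ge\E\max\{y_1,(y_1+y_2)/2\}$, which is \eqref{eq:gap}.

Suppose $s_1>s_n$ with positive probability, and condition on such singular values. Then $R_1,R_2$ are the Gram--Schmidt lengths of the image under $\diag(s)$ of a uniform orthonormal pair. For the pair $(e_n,e_1)$ they equal $s_n$ and $s_1$. By continuity $R_2>R_1$ with positive probability, so $\E\ell_1>r_1$. If instead $s_1=s_n$ almost surely, then $\rho(W)=R_1$.
\end{proof}

\begin{proof}[Proof of (ii)]
For $k=n$ both sides equal $\E\log|\det W|$. The matrix $W^{-\top}$ is isotropic, with tied rates $-\ell_n,\dots,-\ell_1$ and untied rates $-r_n,\dots,-r_1$. So the case $k$ implies the case $n-k$. By (i), it remains to treat $k=2$ and $n\ge3$.

\emph{Step 1.} Apply \eqref{eq:averaged} with $F$ the sum of the two largest log-moduli. Merging replaces two log-moduli by their mean, so it cannot increase $F$.

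If $y_1\ge\ell_2'$, the integrand is $y_1+\ell_1'$. If $y_1<\ell_2'$, then $F(\Lambda)=\ell_1'+\ell_2'$. A merge with $\lambda_1'$ lowers this by at most $\ell_2'-y_1$. A merge with $\lambda_2'$ lowers it by at most $(\ell_2'-y_1)/2$. Other merges leave it unchanged. Hence
\begin{equation}\label{eq:step1}
\E(\ell_1+\ell_2)\ge r_1+\E\ell_1'-\tfrac12\E(\ell_2'-y_1)_+ .
\end{equation}

\emph{Step 2.} We claim that
\begin{equation}\label{eq:step2}
\E(\ell_2'-y_1)_+\le\E(\ell_1''-y_1)_+ .
\end{equation}
Condition on $y_1$ and put $\varphi(x)=(x-y_1)_+$. Apply \eqref{eq:averaged} to $W'$, with $F$ equal to $\varphi$ of the second largest log-modulus. Let $a\ge b\ge d$ be the three largest log-moduli of $W''$, with $-\infty$ for missing ones. Only merges with $\lambda_1''$ or $\lambda_2''$ can change $F$.

If $\lambda_2''$ does not occur in the sum, the integrand is $F(\Lambda)$ or $F(\Lambda_{\lambda_1''})$, and both are at most $\varphi(a)$. If it does occur, then $\lambda_1''$ and $\lambda_2''$ are both real, $y_2<b$, and $F(\Lambda)=\varphi(b)$. After the two merges the second largest log-modulus is, respectively,
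\[
x_1=\max\{d,(y_2+a)/2\},\qquad x_2=\max\{d,(y_2+b)/2\}.
\]
Here $x_2\le b$ and $0\le x_1-x_2\le a-b$. Since $\varphi$ is convex and nondecreasing, the integrand satisfies
\[
\varphi(x_1)\pm\bigl(\varphi(x_2)-\varphi(b)\bigr)\le\varphi(b)+\varphi(x_1)-\varphi(x_2)\le\varphi(a).
\]
This proves \eqref{eq:step2}.

\emph{Step 3.} Let $(B,W'')$ be the $2$-deflation. We have $R_2\le\|Be_2\|$. Given $W''$, the variable $\|Be_2\|$ has the law of $R_1=\|Be_1\|$. Thus
\[
\E(\ell_1''-y_1)_+\le\E(\ell_1''-y_2)_+ .
\]
Theorem~\ref{thm:radius} for $W'$ gives $\E\ell_1'\ge r_2+\frac12\E(\ell_1''-y_2)_+$. Inserting these bounds and \eqref{eq:step2} into \eqref{eq:step1} yields $\E(\ell_1+\ell_2)\ge r_1+r_2$.
\end{proof}

\begin{proof}[Proof of (iii)]
Fix $\delta\in\{\pm1\}$ and apply \eqref{eq:identity} to $F=\one\{\sgn\det=\delta\}\log\rho$. All spectra in the integrand have determinant $\mu\det W'$. Only a merge with $\lambda_1'$ changes $\log\rho$, and it lowers it by at most $(\ell_1'-y_1)/2$. So on the event $\sgn(\mu\det W')=\delta$ the integrand is at least
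\[
\max\{y_1,\ell_1'\}-(\ell_1'-y_1)_+=y_1 .
\]
This event has probability $\frac12$ and is independent of $y_1$. Hence $\E[\ell_1\mid\sgn\det W=\delta]\ge r_1$ for regular $W$, and by approximation for isotropic $W$ with fixed singular values.

Take $W=UAV$ with $U,V$ independent and Haar on $O(n)$, and $\delta=\sgn\det A$. Then $W$ is conjugate to $VUA$, and the conditioning makes $VU$ Haar on $SO(n)$. By \eqref{eq:newman}, $r_1=\int\log\|Av\|\,dv$.
\end{proof}

\subsection{Mean Law of the Moduli (Theorem~\ref{thm:mean} and Corollary~\ref{cor:entropy})}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Put $h(x,y)=\one\{x<y\}\bigl(2f(\sqrt{xy})-f(x)-f(y)\bigr)$. By \eqref{eq:averaged},
\[
\E\sum_if(|\lambda_i|)=\E f(R_1)+\E\sum_if(|\lambda_i'|)+\E\sum_{\lambda\text{ real}}\epsilon(\lambda)\,h(R_1,|\lambda|).
\]
Lemma~\ref{lem:schur}, applied to $W'$ given $R_1$, turns the last term into $\E[h(R_1,R_2)\det(I-W''/\nu)]$. Given $(\mu,\nu)$, the law of $W''$ is unchanged when one row changes sign. So every nonempty principal minor of $W''$ has conditional mean zero, and the determinant has conditional mean one. The last term is therefore $\E h(R_1,R_2)$. Induction on $n$ proves \eqref{eq:mean}.

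To count conjugate pairs, repeat the argument with $F$ equal to their number. Each merge adds one pair, so $h(x,y)=\one\{x<y\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
Take $f=\log^+$ in \eqref{eq:mean}. The correction at $j$ vanishes unless $y_j<0<y_{j+1}$. The pairs $\{j,j+1\}$ with this property are disjoint. Partition $\{1,\dots,n\}$ into these pairs and singletons. Then \eqref{eq:mean} reads
\[
\E\sum_i(\ell_i)_+=\E\sum_{\text{blocks }I}\Bigl(\sum_{j\in I}y_j\Bigr)_+ .
\]
A prefix $\{1,\dots,k\}$ is a union of blocks, possibly together with the negative first element of a pair. So the sum over blocks is at least $y_1+\dots+y_k$ for every $k$. This is the first inequality. The second follows from \eqref{eq:newman}, because the $r_j$ are nonincreasing.

Applying the result to $e^{-s}W$ gives $\E\sum_i(\ell_i-s)_+\ge\sum_i(r_i-s)_+$ for all $s\in\R$. Together with $\E\sum_i\ell_i=\sum_ir_i$, this is the standard criterion for the convex order.
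\end{proof}

\subsection{Real Variance Bound (Theorem~\ref{thm:glorot})}

\begin{proof}
As in \cite{bar}, Schur's inequality gives $\E\|W^kx\|^2=\E\|W^k\|_F^2\ge\E\sum_i|\lambda_i|^{2k}$. By \eqref{eq:mean},
\[
\E\sum_i|\lambda_i|^{2k}=\sum_{j=1}^n\E R_j^{2k}-\sum_{j=1}^{n-1}\E\bigl[\one\{R_j<R_{j+1}\}(R_j^k-R_{j+1}^k)^2\bigr].
\]
The density of $(R_j,R_{j+1})$ at $(a,b)$ is $a$ times a symmetric function. So replacing each indicator by $\frac12$ can only increase the subtracted terms. This gives
\[
\E\sum_i|\lambda_i|^{2k}\ge\tfrac12\E R_1^{2k}+\sum_{j=1}^{n-1}\E(R_jR_{j+1})^k .
\]
The chi-square moments give $\E R_1^{2k}=\prod_{j=0}^{k-1}(1+2j/n)$. With $m=n-j$, the duplication formula gives $\E(R_jR_{j+1})^k=n^{-k}\,\Gamma(m+k)/\Gamma(m)$. Finally,
\[
\sum_{m=1}^{n-1}\frac{\Gamma(m+k)}{\Gamma(m)}=\frac{(n-1)n\cdots(n+k-1)}{k+1}.\qedhere
\]
\end{proof}

\subsection{Square-Root Scale (Theorem~\ref{thm:sqrt})}

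\begin{proof}
Let $D=\diag(s_i^2-1)$, which is traceless and has bounded norm. Let $u_1,u_2$ be obtained by Gram--Schmidt from independent standard Gaussian vectors $g_1,g_2$. We may take
\[
R_1^2=1+u_1^\top Du_1,\qquad R_2^2=1+u_2^\top Du_2-(u_1^\top Du_2)^2/R_1^2 .
\]
The quantities $g_a^\top Dg_b$, $g_1^\top g_2$ and $\|g_a\|^2-n$ are all $O_P(\sqrt n)$. Hence $R_a^2=1+g_a^\top Dg_a/n+O_P(1/n)$ for $a=1,2$. By Lyapunov's central limit theorem, $\sqrt n\,(y_1,y_2)$ converges in law to a pair $(Z_1,Z_2)$ of independent $\mathcal N(0,\sigma^2/2)$ variables. Fatou's lemma and \eqref{eq:gap} give
\[
\liminf\sqrt n\,(\E\ell_1-r_1)\ge\tfrac12\E(Z_2-Z_1)_+=\frac\sigma{\sqrt{8\pi}} .
\]
Corollary~\ref{cor:sandwich} gives $\liminf\Prob(\rho(W)>1)\ge1-\Prob(Z_1\le0,\ Z_1+Z_2\le0)=\frac58$.

Next, $r_1\le0$ by Jensen's inequality. Let $d=\lfloor n/K^2\rfloor$. The probability vector $(s_i^2/n)_i$ has entries at most $1/d$, so it is a convex combination of vectors that are uniform on $d$ coordinates. Concavity of the logarithm gives
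\[
2r_1=\E\log\sum_i\frac{s_i^2}n\,g_{1i}^2-\E\log\frac{\|g_1\|^2}n\ \ge\ \E\log\frac{\chi_d^2}d\ \ge\ -\frac2d .
\]
Thus $r_1=O(1/n)$, and the bound on $\E\log\rho(W)$ follows.

For the last claim, isotropy lets us take $v$ uniform on the sphere and independent of $W$. If $u$ is a top right singular vector of $W^t$, then $\|W^tv\|\ge\rho(W)^t|\langle u,v\rangle|$. Moreover,
\[
\E\log|\langle u,v\rangle|=\E\log|g_{11}|-\E\log\|g_1\|\ge-1-\tfrac12\log n.\qedhere
\]
\end{proof}

\end{document}
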